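# Exponential Approximation Bounds for Column Subset Selection with Multi-Swap Local Search

Claude

*Autonomous unpublished manuscript*

## Abstract

The Column Subset Selection (CSS) problem asks for $k$ columns of a matrix whose span leaves a small residual error. Zou et al. (NeurIPS 2024) proposed to choose the columns by adaptive sampling and then improve them by single swaps. They claimed ratio $53(k+1)$ and asked for a multi-swap version. We study how the ratio of this scheme depends on the number $p$ of columns exchanged in a swap, and we determine its exponent up to a factor $O(\log(p+1))$. One best $p$-swap gives expected ratio $O(k^2(p+2)^{k/(p+1)})$. One sampled step of Zou et al. already gives $O(k^23^{k/2})$, improving the bound $2^k$ inherited from adaptive sampling. In the other direction, we construct matrices with $O(k)$ rows and columns on which adaptive sampling stops, with probability $1-e^{-\Omega(k/p)}$, at a $p$-swap local optimum of ratio $e^{\Omega(k/p)}$. Thus the $53(k+1)$ guarantee is false for every number of iterations, and a polynomial ratio requires swaps of $\Omega(k/\log k)$ columns.

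## 1 Introduction

A low-rank approximation is easier to interpret when it is built from columns of the data matrix. This leads to the following problem.

**Definition 1.1.** *Given $A\in\mathbb R^{n\times d}$ and an integer $k$, the CSS problem asks for a set $S$ of $k$ column indices minimizing $f(S)=\|A-A_SA_S^\dagger A\|_F^2$. The ratio of $S$ is $f(S)/\tau$, where $\tau=\|A-A_k\|_F^2$ and $A_k$ is a best rank-$k$ approximation of $A$.*

Volume sampling has expected ratio at most $k+1$, which is optimal [4]. Adaptive sampling is simpler: it picks one column at a time, with probability proportional to its squared residual norm. Its expected ratio was bounded by $(k+1)!$ in [5] and by $2^k$ in [2, Lemma 5.5].

For $k$-means, following adaptive sampling with sampled swaps yields a constant ratio [10]. Zou, Huang, Xu, Wang and Feng [14] proposed the analogous algorithm LSCSS for the CSS problem. They stated that it has expected ratio $53(k+1)$, and they left multi-swap search as an open direction.

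We ask a quantitative question about this scheme: *how large must the swaps be to repair an adaptive sample?* The usual analysis of local search cannot answer it, since arbitrary local optima have unbounded ratio for every swap size below $k$ (Section 4). The answer depends on which solutions adaptive sampling actually produces.

### 1.1 Our Contribution

- **Upper bound.** One best $p$-swap from the adaptive sample has expected ratio at most $4k(k+1)(p+2)^{k/(p+1)}$ (Theorem 3.4). For fixed $p$, a sampled version loses a constant factor and runs in time linear in $nd$. For $p=1$, the local search step of [14] loses only a factor 6.
- **Lower bound.** Every search that starts from the adaptive sample and makes only improving $p$-swaps has worst-case ratio $e^{\Omega(k/p)}$ (Theorem 4.3). This disproves the main theorem of [14] (Corollary 4.4). For fixed $p$, the expected ratio stays exponential on an open set of matrices, even when ties may be accepted (Proposition 4.5).

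Best-improvement search therefore has ratio $e^{o(k)}$ if and only if $p\to\infty$. For a polynomial ratio, $p=\Omega(k/\log k)$ is necessary and $p=\Omega(k)$ is sufficient.

Table 1: Worst-case expected ratios with exactly $k$ columns. The lower bounds assume that $k/p$ exceeds an absolute constant.

| Reference | Moves after adaptive sampling | Upper bound | Lower bound |
|---|---|---|---|
| [5] | none | $(k+1)!$ | |
| [2] | none | $2^k$ | |
| [14] | sampled single swaps | $53(k+1)$, disproved here | |
| This paper | sampled single swaps | $O(k^23^{k/2})$ | $e^{\Omega(k)}$ |
| This paper | best $p$-swaps | $O(k^2(p+2)^{k/(p+1)})$ | $e^{\Omega(k/p)}$ |

### 1.2 Related Work

Swaps that reduce the residual error were used as a heuristic in [11]. Swaps that increase the volume do have guarantees [8, 9, 12], but they optimize a different objective. The random exchange walk of [1] converges rapidly to volume sampling, and it may increase the error along the way.

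Adaptive sampling is also known as randomly pivoted QR or Cholesky. Epperly [7] and Divan and Gilles [6] recently used determinant identities to analyze it with extra columns or under spectral decay. Our upper bound uses the same classical identities, in the form used for volume sampling in [4, 5]. Weighting the columns by their optimal residual norms is an idea from [3].

Shah and Urschel [13] showed that Gaussian elimination with randomized partial pivoting can have nearly exponential growth. This is the closest precedent we know for Lemma 4.1, which obtains a fully exponential rate for pivots sampled by squared magnitude.

## 2 Preliminaries

We assume $\operatorname{rank}(A)>k$, since otherwise adaptive sampling reaches error zero. We write $T+j$ and $T-j$ for adding and removing an index. For an index set $T$, let $E_T=A-A_TA_T^\dagger A$ and $f(T)=\|E_T\|_F^2$. Define

$$v(T)=\det(A_T^\top A_T),\qquad Z_t(C)=\sum_{T\supseteq C,\ |T|=t}v(T),$$

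with $v(\emptyset)=1$. An *adaptive step* from $T$ picks $j\notin T$ with probability

$$\frac{\|(E_T)_{:j}\|^2}{f(T)}=\frac{v(T+j)}{v(T)f(T)}.\tag{1}$$

The *seed* is the result of $k$ adaptive steps from $\emptyset$.

Suppose that $C\subseteq T$, $|T|=t$ and $v(T)>0$. Then

$$Z_{t+1}(C)\le f(T)\,Z_t(C).\tag{2}$$

To see this, let $q=t-|C|$, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $E_C^\top E_C$, and let $e_q$ be their $q$-th elementary symmetric polynomial. Schur complements give $Z_t(C)=v(C)e_q$ and $Z_{t+1}(C)=v(C)e_{q+1}$. We have $e_{q+1}\le e_q\sum_{i>q}\lambda_i$. Also $\sum_{i>q}\lambda_i\le f(T)$, because $E_C-E_T$ has rank at most $q$.

A *$p$-neighbor* of a $k$-set $S$ is a $k$-set $S'$ with $|S\setminus S'|\le p$. Let $F_p(S)$ be the least error of a $p$-neighbor. The set $S$ is a *$p$-swap local optimum* if $F_p(S)=f(S)$. A *$p$-swap search* starts at the seed and moves only to $p$-neighbors of strictly smaller error.

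The step LS of [14] draws $10k$ independent indices from (1) and keeps a uniformly random one, which amounts to a single draw. It swaps this index with the best member of $S$ if that strictly reduces the error. LSCSS first draws a seed $S_1$ and adds

$$\alpha=\left(\frac{f(S_1)}{52\min\{n,d\}(k+1)!}\right)^{1/2}\tag{3}$$

to the diagonal entries of $A$. It then draws a seed for the perturbed matrix, repeats LS, and returns the resulting indices.

## 3 Approximation Guarantee for Multi-Swap Local Search

Throughout this section, $1\le p<k$. We analyze the best $p$-swap together with the following sampled version. For fixed $p$ it runs in time $O(ndk^{p+1})$.

**Algorithm 1** MultiLS

```
Input: a matrix A, integers k and p, and a set S of k column indices
Output: a p-neighbor of S
1: for each subset C of S with |C| ≥ k − p do
2:     Extend C to k indices by adaptive steps.
3: end for
4: return the extension with the smallest residual error.
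```

We want a large subset $C$ of the seed for which

$$\rho(C)=Z_{k+1}(C)/Z_k(C)$$

is small, since $\rho(C)$ controls the average error of the completions of $C$. The first lemma bounds how much volume can be gained by releasing a fixed set of columns. All lemmas are proved in Appendix A.1.

**Lemma 3.1.** *For every fixed $P\subseteq[d]$, the seed $S$ satisfies*

$$\mathbb E\big[Z_k(S\setminus P)/v(S)\big]\le(|P|+1)^k.$$

Let $\theta_j=\|(A-A_k)_{:j}\|^2/\tau$, so that $\sum_j\theta_j=1$. For a $k$-set $S$ with $v(S)>0$ and for $P\subseteq S$, define

$$\phi(P)=\frac{Z_k(S\setminus P)}{v(S)}\prod_{j\in P}\theta_j,\qquad L(S)=\Big(\sum_{P\subseteq S,\ |P|=p+1}\phi(P)\Big)^{1/(p+1)}.$$

The next lemma shows that $p$ releases suffice unless $p+1$ successive releases all gain a large factor. This is the source of the exponent $1/(p+1)$.

**Lemma 3.2.** *There is $C\subseteq S$ with $|C|\ge k-p$ and $\rho(C)\le(k+1)(1+kL(S))\tau$.*

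The step LS samples its column before removing one. Even so, it competes with an exhaustive search over single swaps.

**Lemma 3.3.** *From any $k$-set $S$, one LS step gives expected error at most $6F_1(S)$.*

**Theorem 3.4.** *Let $S$ be the seed and let $\beta=4k(k+1)(p+2)^{k/(p+1)}$.*

1. *$\mathbb E F_p(S)\le\beta\tau$.*
2. *Algorithm 1 applied to $S$ has expected error at most $p!\,\beta\tau$.*
3. *One or more LS steps applied to $S$ give expected error at most $24k(k+1)3^{k/2}\tau$.*

*Proof.* By Lemma 3.1,

$$\mathbb E L(S)^{p+1}\le(p+2)^k\sum_{P\subseteq[d],\,|P|=p+1}\ \prod_{j\in P}\theta_j\le\frac{(p+2)^k}{(p+1)!}.$$

Jensen's inequality gives $\mathbb EL(S)\le\frac{e}{p+1}(p+2)^{k/(p+1)}$. Choose $C$ by Lemma 3.2. Since $p+1\le k$,

$$(p+1)\,\mathbb E\rho(C)\le(k+1)\big(p+1+ek(p+2)^{k/(p+1)}\big)\tau\le\beta\tau.\tag{4}$$

Let $q=k-|C|\le p$. Using $v(T)f(T)=\sum_{j\notin T}v(T+j)$, we obtain

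$$\sum_{T\supseteq C,\ |T|=k}\frac{v(T)}{Z_k(C)}f(T)=(q+1)\rho(C).\tag{5}$$

The left side is an average over $p$-neighbors of $S$. Thus (4) proves part 1.

For part 2 we use the comparison argument of [5]. By (1) and (2), an ordered extension $C=T_{k-q}\subset\dots\subset T_k=T$ has probability

$$\frac{v(T)}{v(C)\prod_{t=k-q}^{k-1}f(T_t)}\le\frac{v(T)}{Z_k(C)}.$$

Each $T$ arises from at most $q!$ orders, so (4) and (5) prove part 2.

Part 3 follows from part 1 with $p=1$ and Lemma 3.3, since later steps do not increase the error. ∎

Part 3 concerns the matrix on which the search is run. The perturbation (3) is not needed.

## 4 Lower Bound for Multi-Swap Local Search

Bad local optima are easy to find if the starting point is arbitrary. Take the coordinate vectors $\mathbf e_1,\dots,\mathbf e_k\in\mathbb R^{k+1}$ and columns $\delta a_1,\dots,\delta a_k$, where the $a_i$ form a basis of $(1,\dots,1,-k)^\perp$ close to the all-ones vector. The columns $\delta a_i$ have error $1/(k+1)$, while $\tau=O(\delta^2)$. A hyperplane containing the all-ones vector and one of $\mathbf e_1,\dots,\mathbf e_k$ has error at least $1/k$. By continuity, no swap of fewer than $k$ columns helps.

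Adaptive sampling almost never reaches this solution. We now build local optima that it reaches with high probability.

The basic component is a random interpolation process. Fix an integer $\ell\ge300$, and set $b=\ell^3$ and $Q=\ell^4$. Let $N$ be a positive multiple of $b$, and put $h=N/b$ and $s=N-h$. Define nodes $x_j$ and positive weights $\omega_j$, for $j\in[N]$, by

$$x_j=\ell^{2j},\qquad \omega_1=1,\qquad \omega_{j+1}^2=e^{1/\ell}Q^{\lfloor j/b\rfloor-j}\omega_j^2.$$

Note that $\sum_j\omega_j^2\le2$. The *chain process* starts from $T=\emptyset$ and makes $s$ picks. Each pick adds $j$ to $T$ with probability proportional to

$$w_j=\omega_j^2x_j^2\prod_{i\in T}(x_j-x_i)^2.\tag{6}$$

The polynomial that vanishes at the picked nodes and equals 1 at the origin turns out to be exponentially large.

**Lemma 4.1.** *With probability at least $1-2e^{-N/\ell^5}$, the final set $T$ satisfies*

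$$\Lambda(T):=\sum_{j=1}^N\omega_j^2\prod_{i\in T}(1-x_j/x_i)^2\ge e^{N/(2\ell)}.$$

A single swap could repair one chain. We therefore join $m=4p$ chains through their constant coefficients, so that a $p$-swap leaves most of them untouched.

Assume $k\ge mb$, and let $N$ be the largest multiple of $b$ with $mN\le k$. Then $N\ge k/(8p)$. Define a matrix $V$ with $k$ rows as follows.

- Its first $k-1$ rows are block diagonal. The first block is an identity of order $k-1-ms$. It is followed by $m$ copies of the $s\times N$ matrix $(\omega_jx_j^t)_{t\in[s],\,j\in[N]}$.
- Its last row is zero on the identity block and equals $(\omega_j)_{j\in[N]}$ on each copy.

Since $s<N$, the rows of $V$ are independent. For a large number $M$ and $\alpha\in[0,1]$, set

$$B=\operatorname{diag}(M^{k-1},\dots,M,1)\,V,\qquad K=e^{N/(4\ell)},\qquad \mu=pK,$$

$$A^{(\alpha)}=\left[\ \alpha I_{k+1}\ \middle|\ \begin{matrix}B&0\\0&\sqrt\mu\end{matrix}\ \right].$$

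The first block will absorb the perturbation (3). The last column is the one that the search fails to select.

**Lemma 4.2.** *For all sufficiently large $M$ and every $\alpha\in[0,1]$, the seed $S$ of $A^{(\alpha)}$ has the following properties with probability at least $1-11e^{-N/\ell^5}$.*

*(a) $S$ indexes a column basis of $B$. It consists of the identity block of $V$, of $s$ columns from each copy, and of one further column.*

*(b) If $C\subseteq S$, $|C|\ge k-p$, and $y\in\mathbb R^k$ satisfies $y^\top B_C=0$, then $\|y^\top B\|^2\ge\frac12\mu K\|y\|^2$.*

**Theorem 4.3.** *There are absolute constants $c,k_0>0$ with the following property. For all $p\ge1$ and $k\ge k_0p$, there is a real matrix with $k+1$ rows and at most $3k+1$ columns whose seed is, with probability at least $1-e^{-ck/p}$, a $p$-swap local optimum of ratio at least $e^{ck/p}$.*

*Proof.* Take $\ell=300$ and any $\alpha\in[0,1]$, and let $S$ be as in Lemma 4.2. By (a), its span is $\mathbb R^k\times\{0\}$, so $f(S)=\mu+\alpha^2$.

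Let $S'$ be a $p$-neighbor. Choose a unit vector $(y,\eta)\in\mathbb R^k\times\mathbb R$ orthogonal to its columns. Property (b) applies with $C=S\cap S'$. Since $K>2$,

$$f(S')\ge\alpha^2+\|y^\top B\|^2+\mu\eta^2\ge\alpha^2+\mu+\mu(K/2-1)\|y\|^2\ge f(S).\tag{7}$$

Thus $S$ is a local optimum.

The matrix has $k+1$ independent rows. Hence $\tau$ is positive and at most the squared norm of row $k$, which is at most $1+2m\le9p$. The ratio of $S$ is therefore at least $K/9$. As $N\ge k/(8p)$, both claims follow for suitable $c$ and $k_0$. ∎

Some $k$-set has error at most $(k+1)\tau$ [4], so comparing with the best column subset loses only a factor $k+1$. For fixed $p$, polynomially many restarts do not help either. The obstruction comes from keeping exactly $k$ columns: one additional adaptive step would give error zero.

**Corollary 4.4.** *For every large $k$, there is an input on which LSCSS has ratio $e^{\Omega(k)}$ with probability $1-e^{-\Omega(k)}$, regardless of the number of iterations.*

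*Proof.* Use $A^{(0)}$ with $p=1$ and $\ell=300$. With the stated probability, $f(S_1)=K\le e^k$, so (3) gives $\alpha\le1$. The perturbed matrix is exactly $A^{(\alpha)}$. Its seed satisfies Lemma 4.2 with probability $1-e^{-\Omega(k)}$, and then LS never moves. On $A^{(0)}$, the returned indices have error $K$, while $\tau\le9$. ∎

The pseudocode of [14] does not reset the residual before its second seed. Read literally, it picks the last column and then $k-1$ columns of $B$, with the same limiting law as in the proof of Lemma 4.2. With probability $1-e^{-\Omega(k)}$, the first LS step proposes a column that completes a basis satisfying (a) and (b). By (7), it removes the last column. The corollary thus holds under either reading.

One invalid step in the analysis of [14] is its Lemma 3.4, which asserts that adding one sampled column gives expected error at most $\tau+f(S)/10$. For $A=I_k\oplus\delta I_k$ with $k\ge2$ and $S$ the small columns, the error only falls from $k$ to $k-1$, although $\tau=k\delta^2$.

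In Theorem 4.3, all bases of $B$ have the same error. The exponential expected ratio does not depend on these ties, as the following result shows. Its proof is also in Appendix A.1.

**Proposition 4.5.** *For each fixed $p$ there is $c_p>0$ such that, for all large $k$, the following holds on a nonempty open set of matrices. Every $p$-swap search, even one allowed to accept ties, has expected ratio at least $e^{c_pk}$.*

## 5 Conclusion

Adaptive sampling followed by best $p$-swaps has worst-case ratio between $e^{\Omega(k/p)}$ and $O(k^2(p+2)^{k/(p+1)})$. The logarithmic gap in the exponent remains open, as does the exact exponential base for single swaps. Our hard matrices are very ill-conditioned and the constant $c$ is small, so the lower bound does not conflict with the good experimental results in [14].

## A Appendix

### A.1 Missing Proofs

**Proof of Lemma 3.1.** Let $S_t$ be the set after $t$ adaptive steps, and let $\Gamma_t=Z_t(S_t\setminus P)/v(S_t)$. Then $\Gamma_0=1$. Condition on $S_t=T$ and put $C=T\setminus P$. Separating the cases $j\notin P$ and $j\in P$ in (1) gives

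$$\mathbb E[\Gamma_{t+1}\mid S_t=T]\le\frac{\sum_{j\notin T\cup P}Z_{t+1}(C+j)+|P\setminus T|\,Z_{t+1}(C)}{v(T)f(T)}.$$

By double counting,

$$\sum_{j\notin C}Z_{t+1}(C+j)=(t+1-|C|)Z_{t+1}(C)=(|P\cap T|+1)Z_{t+1}(C).$$

The numerator is therefore at most $(|P|+1)Z_{t+1}(C)$. By (2), the conditional expectation is at most $(|P|+1)\Gamma_t$. Induction on $t$ completes the proof. ∎

**Proof of Lemma 3.2.** We first show that every set $U$ of $k+1$ indices satisfies

$$v(U)\le(k+1)\tau\sum_{i\in U}\theta_i\,v(U-i).\tag{8}$$

Assume $v(U)>0$, and choose $z\ne0$ with $(A_k)_Uz=0$. Cauchy–Schwarz gives

$$\|A_Uz\|^2=\|(A-A_k)_Uz\|^2\le(k+1)\tau\sum_{i\in U}\theta_iz_i^2.$$

The squared distance of column $i$ from the span of the other columns of $U$ is $v(U)/v(U-i)$. Hence $z_i^2\le\|A_Uz\|^2v(U-i)/v(U)$, and (8) follows.

Now let $|C|\le k$ and sum (8) over $U\supseteq C$. Treating $i\notin C$ and $i\in C$ separately, and using $\sum_i\theta_i=1$, we get

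$$Z_{k+1}(C)\le(k+1)\tau\Big(Z_k(C)+\sum_{i\in C}\theta_iZ_k(C-i)\Big).\tag{9}$$

Fix $L'>L(S)$. Choose $P\subseteq S$ maximizing $\phi(P)(L')^{-|P|}$ subject to $|P|\le p+1$. The empty set has value 1, and every set of size $p+1$ has value less than 1. Thus $|P|\le p$ and $\phi(P)>0$.

Put $C=S\setminus P$. For $i\in C$, maximality gives $\phi(P+i)\le L'\phi(P)$, that is, $\theta_iZ_k(C-i)\le L'Z_k(C)$. By (9), $\rho(C)\le(k+1)(1+kL')\tau$. There are finitely many choices of $C$, so we may let $L'$ decrease to $L(S)$. ∎

**Proof of Lemma 3.3.** Choose a $(k-1)$-subset $C$ of $S$ that is contained in a best 1-neighbor. Split off a top singular triple as $E_C=\sigma uz^\top+R$, where $u,z$ are unit vectors and $Rz=0$. Then $r:=\|R\|_F^2\le F_1(S)$.

We have $E_S=\Pi E_C$ for an orthogonal projection $\Pi$, and $\sigma^2\|\Pi u\|^2=\|E_Sz\|^2\le f(S)$. So the probability of sampling $j$ is at most

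$$2z_j^2+2\|R_{:j}\|^2/f(S).$$

Let $\Pi_j$ project onto the orthogonal complement of $(E_C)_{:j}$. Then $\sigma z_j\Pi_ju=-\Pi_jR_{:j}$. Since $Rz=0$, we also have $f(C+j)=\sigma^2\|\Pi_ju\|^2+\|\Pi_jR\|_F^2$. Consequently

$$\sum_jz_j^2f(C+j)\le\sum_j\big(\|R_{:j}\|^2+z_j^2r\big)=2r.$$

After sampling $j$, the step has error at most $\min\{f(C+j),f(S)\}$. Its expected error is therefore at most

$$2\sum_jz_j^2f(C+j)+2\sum_j\|R_{:j}\|^2\le6r.\qquad∎$$

**Proof of Lemma 4.1.** Call an unpicked index a *hole*. At any time, let $H_j$ be the number of holes in $[j]$, and let $\Delta_j=H_j-\lfloor j/b\rfloor$. Both quantities are nonincreasing in time. For all $j\in[N]$, define

$$W_j=\omega_j^2x_j^2\prod_{i\in T}\max\{x_i,x_j\}^2.$$

Using $\prod_{a\ge1}(1-\ell^{-2a})^4\ge1/2$ and $|T\cap[j]|=j-H_j$, we obtain

$$W_j/2\le w_j\le W_j\ \text{ for every hole }j,\qquad W_{j+1}/W_j=e^{1/\ell}Q^{1-\Delta_j}\ \text{ for all }j<N.\tag{10}$$

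At the end there are $h$ holes $y_1<\dots<y_h$. Let $X=\sum_{j=1}^{N-1}\max\{\Delta_j,0\}$ at that time.

The numbers $\widetilde W_j=W_j/(x_j^2\prod_{i\in T}x_i^2)$ satisfy $\widetilde W_1=1$ and $\widetilde W_{j+1}/\widetilde W_j=e^{1/\ell}Q^{-\Delta_j}$. For $y_h\le j<N$ we have $\Delta_j\ge1$, so $\widetilde W_{y_h}\ge\widetilde W_N$. Keeping only the term $y_h$ in $\Lambda(T)$ gives

$$\Lambda(T)\ge\tfrac12\widetilde W_{y_h}\ge\tfrac12e^{(N-1)/\ell}Q^{-X}.\tag{11}$$

It remains to bound $X$. Every positive term belongs to at least one of three groups.

*Group 1: $j+1$ is a final hole.* Since $\max\{\Delta_j,0\}$ counts the $a\in[h]$ with $y_a\le j<ab$, we have $X=\sum_a\max\{ab-y_a,0\}$. Also

$$\Delta_{y_a-1}=a-\lceil y_a/b\rceil\le(ab-y_a)/b.$$

This group therefore contributes at most $X/b$.

*Group 2: $j+1$ is picked and the final $\Delta_j$ is at least 2.* When an index $i$ is picked, charge the current value of $\Delta_{i-1}$ if it is at least 2, and charge zero otherwise. By monotonicity, the total charge $Y$ bounds the contribution of this group.

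Suppose that a hole $i$ currently has $\Delta_{i-1}=a\ge2$. There is a preceding hole $i'$, and $\Delta_j\ge a$ for $i'\le j<i$. By (10), $w_i\le4Q^{1-a}w_{i'}$. The map $i\mapsto i'$ is injective, so the next charge equals $a$ with conditional probability at most $4Q^{1-a}$. Hence

$$\mathbb Ee^Y\le\Big(1+4\sum_{a\ge2}e^aQ^{1-a}\Big)^N\le e^{60N/Q}.$$

By Markov's inequality, $Y\le N/\ell^2$ except with probability at most $e^{-N/(2\ell^2)}$.

*Group 3: the final $\Delta_j$ equals 1.* Call a window $[y,y+\ell]\subseteq[N]$ *live* if $y$ is a hole and $H_y>\lfloor(y+\ell)/b\rfloor$. A window that is live at the end was live throughout. Call $y$ *stranded* if its window is live at the end and $y+1,\dots,y+\ell$ are all picked. Stranded indices have disjoint windows.

An index $j$ in this group satisfies $H_j=a$ and $\lfloor j/b\rfloor=a-1$ for some $a\in[h]$. For each $a$ there are at most $b$ such indices. If there are more than $\ell$, one of them is at least $y_a+\ell$, and then $y_a$ is stranded. So the group contributes at most $\ell h+bY'$, where $Y'$ is the number of stranded indices.

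Inside a live window, $\Delta_j$ is at least one plus the number of holes in $(y,j]$. By (10), the $a$-th hole after $y$ in the window has weight at most $eQ^{1-a}W_y$. These weights sum to at most $3W_y\le6w_y$. Thus a pick that falls in a live window equals $y$ with conditional probability at least $1/7$.

Fix $z$ disjoint windows. It follows that

$$\mathbf 1[\text{all these windows are live}]\cdot(7/6)^{\text{number of picks in these windows}}$$

is a supermartingale. All $z$ left endpoints are therefore stranded with probability at most $(6/7)^{\ell z}$. For $z=\lceil N/\ell^5\rceil$ and $\ell\ge300$,

$$\Pr[Y'\ge z]\le\binom Nz(6/7)^{\ell z}\le\big(e\ell^5(6/7)^\ell\big)^z\le e^{-N/\ell^5}.$$

Outside this event, the group contributes at most $2N/\ell^2$.

Combining the groups, with probability at least $1-2e^{-N/\ell^5}$ we have $X\le X/b+3N/\ell^2$, and so $X\le4N/\ell^2$. By (11), using $\ell\ge300$ and $N\ge\ell^3$,

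$$\ln\Lambda(T)\ge\frac N\ell\Big(1-\frac{16\ln\ell}{\ell}\Big)-1\ge\frac N{2\ell}.\qquad∎$$

**Proof of Lemma 4.2.** Regard the columns outside $B$ as zero columns of $V$. For $|T|=t\le k-1$, the Cauchy–Binet formula gives

$$\lim_{M\to\infty}M^{-2\sum_{a=1}^t(k-a)}\,v(T)=\det(V_{[t],T})^2,$$

uniformly in $\alpha\in[0,1]$. Indeed, every row set other than $[t]$ has a smaller product of row scales.

By (1), the law of the first $k-1$ picks therefore converges to that of the process whose $t$-th pick is $j$ with probability proportional to $\det(V_{[t],T+j})^2$. The normalizing sums are positive because the rows of $V$ are independent. By the block structure and the Vandermonde formula, this process picks the identity block and then runs the chain process (6) on each copy in turn.

Call a copy *large* if its picked set satisfies $\Lambda\ge K^2$. By Lemma 4.1 and Markov's inequality, the limiting process has at least $2p$ large copies except with probability at most $4e^{-N/\ell^5}$. For large $M$, the actual set $T$ of the first $k-1$ picks has this form, with at least $2p$ large copies, except with probability at most $5e^{-N/\ell^5}$. Condition on such a $T$.

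Suppose that $y\in\mathbb R^k$ is orthogonal to all but at most $p$ columns of $B_T$. Put $g=\operatorname{diag}(M^{k-1},\dots,1)y$. On each copy, $g^\top V$ has entries $\omega_j\pi(x_j)$ for a polynomial $\pi$ of degree at most $s$ with $\pi(0)=g_k$. On at least $p$ large copies, $\pi$ vanishes at all $s$ picked nodes. On such a copy, $\pi(x)=g_k\prod_i(1-x/x_i)$, the product being over these nodes. Therefore

$$\|y^\top B\|^2=\|g^\top V\|^2\ge pK^2g_k^2=\mu Kg_k^2.$$

Take $M$ large enough that $M^2\sigma_k(V)^2\ge\mu K$, where $\sigma_k(V)$ is the least singular value of $V$. Then

$$\|y\|^2\le g_k^2+\|g\|^2/M^2\le\frac{2\|y^\top B\|^2}{\mu K}.\tag{12}$$

Finally, consider the $k$-th pick. By (12), the columns of $B$ have total squared residual norm at least $\mu K/2$. The other columns have total $\mu+2\alpha^2\le3\mu$. So the pick lies in $B$ except with probability at most $6/K\le6e^{-N/\ell^5}$. In that case (a) holds, and (12) gives (b). ∎

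**Proof of Proposition 4.5.** Choose $\ell\ge300$, depending on $p$, so that $m\ln(eb)/b\le1/(8\ell)$. The number of sets described in Lemma 4.2(a) is at most

$$k\binom Nh^m\le k(eb)^{mN/b}\le k\sqrt K.$$

For large $k$, some set $S^\circ$ satisfying (a) and (b) is thus the seed of $B\oplus\sqrt\mu$ with probability at least $1/(2k\sqrt K)$.

We perturb the matrix to make $S^\circ$ a strict local optimum. Let $J$ be the diagonal indicator matrix of $S^\circ$ among the columns of $B$. For small $\delta>0$, put

$$A^*=\begin{pmatrix}B&0&\delta^2I_k\\0&\sqrt\mu&0\\\delta^5BJ&0&\delta I_k\\\delta^5I&0&0\end{pmatrix}.$$

This matrix has full column rank. In the estimates below, everything except $\delta$ is fixed.

First let $S$ index a basis of $B$. Its span is the graph of a linear map on $\mathbb R^k$ of norm $O(\delta^5)$. The component of this map in the third block is $\delta^5G_S$, where $G_S=B_SJ_{SS}B_S^{-1}$. Since $\operatorname{tr}G_S=|S\cap S^\circ|$,

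$$f(S)=\mu+\|\delta I_k-\delta^7G_S\|_F^2+O(\delta^{10})=\mu+k\delta^2-2\delta^8|S\cap S^\circ|+O(\delta^{10}).$$

So $S^\circ$ is strictly better than every other basis of $B$.

Now let $S$ be a $p$-neighbor of $S^\circ$ that is not a basis of $B$. Either $S$ uses one of the last $k+1$ columns, or $B_S$ is singular. In both cases its span contains a unit vector whose first $k$ coordinates have norm at most $\delta$.

Let $U$ be any subsequential limit of these $k$-dimensional spans as $\delta\to0$. The projection of $U$ onto the first $k$ coordinates has dimension less than $k$, and it contains the columns of $B_{S\cap S^\circ}$. Apply (b) to a unit vector orthogonal to this projection. This gives $\liminf_{\delta\to0}f(S)\ge\mu K/2>\mu$.

Hence, for small $\delta$, the set $S^\circ$ is strictly better than all its other $p$-neighbors. As $\delta\to0$, its seed probability and its ratio converge to their values for $B\oplus\sqrt\mu$. A search cannot leave $S^\circ$, so for small $\delta$ its expected ratio exceeds $\sqrt K/(20k)$. This is at least $e^{c_pk}$ for large $k$.

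Residual errors, seed probabilities and $\tau$ are continuous near a matrix of full column rank. The conclusion therefore holds on a neighborhood of $A^*$. ∎
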